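# How exact-penalty regret depends on the number of worst-case constraints in robust black-box optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret bound for constrained adversarially robust Bayesian optimization (CARBO) grows linearly with the number $m$ of worst-case constraints. We determine how much of this factor is necessary. Consider functions of Hölder smoothness $\nu$ on a cube with $p_1$ design and $p_2$ uncertain coordinates, Gaussian noise, one evaluation of each function per iteration, and an exact $\ell_1$ penalty of weight $\rho\ge1$. With $p=p_1+p_2$, the minimax regret over $T$ iterations is, up to logarithmic factors,

$$\rho\left[m\,T^{\frac{\nu+p_1}{2\nu+p_1}}+(mT)^{\frac{\nu+p}{2\nu+p}}\right].$$

We also find the rate for every $\ell_q$ penalty, and one algorithm attains all these rates. The sublinear dependence on $m$ in the second term is impossible if the functions must share one uncertainty value per iteration, or if the problem may be infeasible. For independent Gaussian process priors on a finite domain with a common constraint kernel, we replace the factor $m$ by at most the square root of a logarithm. An example attains this last bound up to a constant.

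**KEYWORDS:** exact penalty functions, Gaussian processes, minimax lower bounds, moment matching, robust Bayesian optimization

## 1 | INTRODUCTION

An engineering design must usually meet many specifications under all anticipated operating conditions. The most dangerous condition can differ between specifications, and finding it may require expensive, noisy experiments. It therefore matters how the cost of robust design grows with the number of specifications.

Confidence-bound methods for Gaussian process (GP) optimization [2] were extended to min–max problems in Refs. [3,4] and to unknown constraints in Refs. [5,6]. Kudva, Sorourifar, and Paulson [1] treated both features in CARBO. Each CARBO iteration selects one design and evaluates the objective and each of the $m$ constraints at its own uncertainty value. Performance is measured by regret for an exact $\ell_1$ penalty of weight $\rho$.

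For a common kernel with maximum information gain $\gamma_T$, their bound has order $\rho m\sqrt{T\gamma_T}$, up to logarithms. For a Matérn kernel of smoothness $\nu$ in $p$ variables, the known rate of $\gamma_T$ [7] makes this

$$\rho\,m\,T^{(\nu+p)/(2\nu+p)}.\tag{1}$$

The factor $m$ comes from adding one confidence width per constraint. It also appears when the per-constraint guarantees of Ref. [6] are summed. Remark 3 of Ref. [1] leaves open how other penalties, such as $\ell_\infty$, affect the rate, and Remark 2 raises the benefit of coupled evaluations.

Lower bounds have mostly addressed the dependence on $T$. The exponent in (1) is optimal for a single Matérn or Hölder function [8,9], and a nearly matching information-gain lower bound is now known for general kernels [10]. Robustness to input perturbations has nearly matching bounds as well [11,12]. These results concern one unknown function. Closer to our question are bandit feasibility testing for linear programs [13], and the fact that testing whether a Gaussian mean lies in an orthant is almost as hard as estimating it [14,15]. Neither involves a search for the worst case of each constraint.

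In this article, we determine the joint dependence on $m$, $T$, and the penalty norm over a Hölder ball, up to logarithmic factors. We know of no earlier sharp result of this kind for worst-case constraints. The rate is polynomially smaller than (1) when $m$ and $T$ both grow, because finding one violation is enough to discard a design that has many. We also study the GP model of Ref. [1] itself, where the prior permits a larger saving.

Several of our tools are borrowed. We use the optimistic design step of Refs. [1,6], random subsampling as in bandits with many good arms [17], and the determinant argument for the eluder dimension [18]. The lower bounds combine bump functions [8] with moment matching [14–16].

Section 2 states the problem and Section 3 gives the algorithm. Section 4 proves the minimax results. Section 5 treats GP priors, Section 6 gives two examples for that model, and Section 7 concludes.

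## 2 | PROBLEM FORMULATION

Let $\Theta=[0,1]^{p_1}$ and $\mathcal W=[0,1]^{p_2}$, with $p_1,p_2\ge1$ and $p=p_1+p_2$. For unknown functions $\mathcal F=\{f,g_1,\dots,g_m\}$, define

$$F(\theta)=\max_{w\in\mathcal W}f(\theta,w),\qquad G_i(\theta)=\max_{w\in\mathcal W}g_i(\theta,w).$$

We consider the problem

$$F^\star=\min_{\theta\in\Theta}F(\theta)\quad\text{s.t.}\quad G_i(\theta)\le0,\quad i=1,\dots,m.\tag{2}$$

Fix $\nu>0$. Let $\mathcal H$ consist of the continuous functions $u:[0,1]^p\to[-1,1]$ that, on every axis-parallel subcube of side $h$, are uniformly within $h^\nu$ of a polynomial of degree at most $\lfloor\nu\rfloor$. This is a Hölder–Zygmund ball. It contains a ball of $C^\nu$ and, by Sobolev embedding, a ball of the Matérn-$\nu$ reproducing kernel Hilbert space (RKHS).

**Assumption 1.**

1. *Every $v\in\mathcal F$ belongs to $\mathcal H$.*
2. *At iteration $t$, a possibly randomized algorithm chooses one design $\theta_t$ and one value $w_{v,t}$ for each $v\in\mathcal F$.*
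3. *It observes each $v(\theta_t,w_{v,t})$ with independent $\mathcal N(0,1)$ noise.*

Write $\mathbf G^+=(G_1^+,\dots,G_m^+)$ for the vector of positive parts. For $q\in[1,\infty]$ and $\rho\ge1$, the penalty function, cumulative regret, and cumulative violation are

$$P(\theta)=F(\theta)+\rho\|\mathbf G^+(\theta)\|_q,\qquad R_T=\sum_{t=1}^T\Big(P(\theta_t)-\min_\Theta P\Big),\qquad V_{T,q}=\sum_{t=1}^T\|\mathbf G^+(\theta_t)\|_q.$$

**Assumption 2.** *Problem (2) is feasible and the penalty is exact, in the sense that $\min_\Theta P=F^\star$.*

Ref. [1] obtains exactness from a constraint qualification and a sufficiently large $\rho$. Under Assumption 2 with $q=1$, $R_T$ is the cumulative penalty-based robust-regret defined there.

Our rates are expressed through $r_1=2+p_1/\nu$, $r=2+p/\nu$, and

$$\Phi_q(m,T)=m^{1/q}\,T^{1-1/r_1}+m^{(1/q-1/r)^+}\,T^{1-1/r}.\tag{3}$$

Positive constants $c,C,C_1,\dots$ depend only on $\nu,p_1,p_2$. Throughout, $\Lambda=C_1\log(2mT)$ with $C_1$ sufficiently large.

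We will use the fact that every $u\in\mathcal H$ satisfies

$$|u(x)-u(x')|\le C\|x-x'\|_\infty^{\min(\nu,1)/2}.\tag{4}$$

To see this, take a subcube of side $h=\|x-x'\|_\infty^{1/2}$ containing both points. The approximating polynomial is bounded by 2 on it, and so is $C/h$-Lipschitz there.

## 3 | RANDOMIZED SEARCH FOR A SINGLE VIOLATION

Suppose that $k$ constraints are violated at a design, each in just one of $n$ regions of $\mathcal W$. To measure all the violations, every constraint must inspect about $n$ regions. If the constraints inspect independent random regions, however, one of them finds a violation after about $1+n/k$ inspections. Designs that violate many constraints can therefore be discarded early. The algorithm applies this idea at all scales.

### 3.1 | Tests and confidence bounds

For integers $\ell\ge0$, put $h_\ell=2^{-\ell}$ and $\varepsilon_\ell=h_\ell^\nu$. Let $J=\lceil\log_2T\rceil$. A pair of integers $(j,\ell)$ is *admissible* if $0\le j\le J$ and $2^j\varepsilon_\ell^{r_1}\ge1$.

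Before the first iteration, for each admissible pair and each $v\in\mathcal F$, draw $\lceil2^j\varepsilon_\ell^{r_1}\rceil$ closed dyadic cubes of side $h_\ell$ in $\mathcal W$. All draws are uniform and independent. Equip each cube with the equispaced product grid having $\lfloor\nu\rfloor+2$ points per axis.

A *$(j,\ell)$-test at $\theta$* holds the design at $\theta$. It evaluates each $v$ exactly $\lceil\Lambda\varepsilon_\ell^{-2}\rceil$ times at every grid point of that function's $(j,\ell)$ cubes, and records the sample means. The $m+1$ functions are evaluated in parallel.

Let $\mathcal C_v$ be the set of $u\in\mathcal H$ that agree with every recorded mean of $v$ to within the $\varepsilon_\ell$ of the corresponding test. Let $\mathrm{LCB}_v$ and $\mathrm{UCB}_v$ be the pointwise infimum and supremum over $\mathcal C_v$. Both are continuous by (4).

A design $\theta$ is *$(j,\ell)$-resolved* if

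$$\mathrm{UCB}_v(\theta,w)-\mathrm{LCB}_v(\theta,w)\le\kappa\varepsilon_\ell$$

for every $v$ and every $w$ in the $(j,\ell)$ cubes of $v$. Here $\kappa=C_2\Lambda$ with $C_2$ sufficiently large.

### 3.2 | Overview of the algorithm

> **ALGORITHM 1**
>
> **Input:** horizon $T$ and smoothness $\nu$.
>
> 1. Draw the cubes of Section 3.1.
> 2. Select $\theta$ minimizing $\max_w\mathrm{LCB}_f(\theta,w)$ subject to $\max_w\mathrm{LCB}_{g_i}(\theta,w)\le0$ for all $i$.
> 3. If $\theta$ is resolved for every admissible pair, use it for all remaining iterations.
> 4. Otherwise, run a test at $\theta$ for an unresolved admissible pair with the smallest $j$. Update the confidence bounds and return to step 2.
>
> Stop after $T$ iterations, even during a test. If some $\mathcal C_v$ is empty or step 2 is infeasible, continue arbitrarily.

The algorithm uses neither $q$ nor $\rho$. We count evaluations only and make no claim about the computational cost of step 2.

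## 4 | MINIMAX REGRET FOR EXACT PENALTIES

We first analyze Algorithm 1 and then prove a matching lower bound. Finally, we show that the improvement over (1) needs both separate uncertainty values and feasibility.

### 4.1 | Upper bound on cumulative regret

**Lemma 1.** *(Ordered Violations) Let Assumption 1 hold and let (2) be feasible. With probability at least $1-1/T$, step 2 is always well defined and the following holds. If the selected $\theta$ is $(j,\ell)$-resolved for a given $j\in\{0,\dots,J\}$ and all admissible $\ell$, then, with $N=2^j$,*

$$F(\theta)-F^\star\le C\Lambda^2N^{-1/r},\qquad G^+_{(k)}(\theta)\le C\Lambda^2\left(N^{-1/r_1}+(kN)^{-1/r}\right)\tag{5}$$

*for all $k\le m$, where $G^+_{(k)}$ is the $k$th largest violation.*

**Proof.** We first specify the event. At most $(m+1)T$ means are recorded. Each misses its target by more than its tolerance with conditional probability at most $2e^{-\Lambda/2}$.

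Every admissible $\varepsilon_\ell$ is at least $(2T)^{-1/2}$. By (4), there is a fixed set $\Theta_0$ of at most $(2T)^C$ designs such that each $\theta$ has a neighbor $\theta'\in\Theta_0$ with

$$|u(\theta,w)-u(\theta',w)|\le(2T)^{-1/2}\qquad\text{for all }u\in\mathcal H,\ w\in\mathcal W.$$

Fix $\theta'\in\Theta_0$ and an admissible pair, and write $\varepsilon=\varepsilon_\ell$ and $N=2^j$. The set $I=\{i:G_i(\theta')>(\kappa+1)\varepsilon\}$ is deterministic. For each $i\in I$, fix a maximizer $w_i$ of $g_i(\theta',\cdot)$. The probability that no $i\in I$ draws a cube containing its $w_i$ is at most

$$\exp\left(-|I|N\varepsilon^{r_1}h_\ell^{p_2}\right)=\exp\left(-|I|N\varepsilon^r\right).$$

Similarly, if $N\varepsilon^r\ge\Lambda$, there are at most $2T$ dyadic cubes of side $h_\ell$ in $\mathcal W$, and $f$ misses each with probability at most $e^{-\Lambda}$.

There are at most $C\log^2(2T)$ admissible pairs. For large $C_1$, a union bound therefore gives the following with probability at least $1-1/T$:

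- (i) $v\in\mathcal C_v$ at all times, for all $v$.
- (ii) Whenever $|I|N\varepsilon^r\ge\Lambda$, some $i\in I$ has drawn a cube containing $w_i$.
- (iii) Whenever $N\varepsilon^r\ge\Lambda$, the cubes of $f$ cover $\mathcal W$.

By (i), an optimizer $\theta^\star$ of (2) is always feasible in step 2.

Now put $x=\max\{N^{-1/r_1},(\Lambda/(kN))^{1/r}\}$. If $x>1$, the bound on $G^+_{(k)}$ is trivial. Otherwise choose $\ell$ with $x\le\varepsilon_\ell<2^\nu x$. Then $(j,\ell)$ is admissible and $kN\varepsilon_\ell^r\ge\Lambda$.

Suppose that $k$ constraints satisfy $G_i(\theta)>(\kappa+2)\varepsilon_\ell$. Then $|I|\ge k$ at the neighbor $\theta'$. By (ii), some $g_i$ exceeds $\kappa\varepsilon_\ell$ at a point $(\theta,w_i)$ with $w_i$ in one of its cubes. Since $\theta$ is resolved, $\mathrm{LCB}_{g_i}(\theta,w_i)>0$, contradicting step 2. This proves the second bound in (5).

For the first bound take $k=1$, so that $x=(\Lambda/N)^{1/r}$. The case $x>1$ is again trivial. Otherwise (iii) and step 2 give

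$$F(\theta)\le\max_w\mathrm{LCB}_f(\theta,w)+\kappa\varepsilon_\ell\le\max_w\mathrm{LCB}_f(\theta^\star,w)+\kappa\varepsilon_\ell\le F^\star+\kappa\varepsilon_\ell.\qquad\blacksquare$$

**Lemma 2.** *(Number of Tests) For each admissible $(j,\ell)$ and each dyadic cube $Q\subset\Theta$ of side $h_\ell$, at most $C\Lambda$ tests of type $(j,\ell)$ are started in $Q$.*

**Proof.** Write $\varepsilon=\varepsilon_\ell$. Let $\varphi(\theta)\in\mathbb R^d$ list the monomials of degree at most $\lfloor\nu\rfloor$, in coordinates that map $Q$ to the unit cube. Thus $\|\varphi\|_2^2\le d$. Choose $S=\lceil C_3\Lambda\rceil$ so that $2^S>(1+2TS)^d$. Suppose that tests start successively at $\theta^1,\dots,\theta^S\in Q$, and set

$$A_k=\varepsilon^2I_d+\sum_{k'<k}\varphi(\theta^{k'})\varphi(\theta^{k'})^\top.$$

When test $k$ starts, $\theta^k$ is unresolved. Hence there are a function $v$, one of its $(j,\ell)$ cubes $B$, a point $w\in B$, and $u,u'\in\mathcal C_v$ with $(u-u')(\theta^k,w)>\kappa\varepsilon$.

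On $Q\times B$, the difference $u-u'$ is within $2\varepsilon$ of a polynomial $\Pi$ of degree at most $\lfloor\nu\rfloor$, and $|\Pi|\le4$. For $k'<k$, the earlier test gives $|\Pi(\theta^{k'},\cdot)|\le4\varepsilon$ on the grid of $B$. Polynomial interpolation then gives $|\Pi(\theta^{k'},w)|\le C\varepsilon$.

Write $\Pi(\cdot,w)=z^\top\varphi$. Then $\|z\|_2\le C$, so $z^\top A_kz\le CS\varepsilon^2$, while $z^\top\varphi(\theta^k)>(\kappa-2)\varepsilon$. For large $C_2$, the Cauchy–Schwarz inequality yields

$$\varphi(\theta^k)^\top A_k^{-1}\varphi(\theta^k)\ge\frac{(\kappa-2)^2}{CS}\ge1.$$

Each test therefore at least doubles the determinant. Bounding the determinant by the trace gives

$$2^S\varepsilon^{2d}\le\det A_{S+1}\le(\varepsilon^2+S)^d.$$

Since $\varepsilon^{-2}\le2T$, this contradicts the choice of $S$. $\blacksquare$

**Theorem 1.** *(Simultaneous Upper Bounds) Let Assumption 1 hold and let (2) be feasible. With probability at least $1-1/T$, Algorithm 1 satisfies*

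$$\sum_{t=1}^T(F(\theta_t)-F^\star)^+\le C\Lambda^6T^{1-1/r},\qquad V_{T,q}\le C\Lambda^6\Phi_q(m,T)\quad\text{for all }q\in[1,\infty].$$

**Proof.** For finite $q$, we have $\sum_{k\le m}k^{-q/r}\le m^{(1-q/r)^+}(1+\log m)$. Hence (5) implies

$$\|\mathbf G^+(\theta)\|_q\le C\Lambda^3\,\Phi_q(m,N)/N.\tag{6}$$

For $q=\infty$, (6) follows from the case $k=1$ of (5).

By Lemma 2, the number of iterations spent in $(j,\ell)$-tests is at most

$$C\cdot h_\ell^{-p_1}\Lambda\cdot2^j\varepsilon_\ell^{r_1}\cdot\Lambda\varepsilon_\ell^{-2}=C\Lambda^22^j.$$

Summing over $\ell$ gives at most $C\Lambda^32^j$ iterations for each $j$.

During a test with $j\ge1$, step 4 ensures that (5) and (6) hold with $N=2^{j-1}$. For $j=0$, they hold trivially with $N=1$. Tests with index $j$ thus contribute at most $C\Lambda^6\Phi_q(m,2^j)$ to $V_{T,q}$. These terms grow geometrically in $j$, and $2^J\le2T$.

Step 3 accounts for at most $T$ iterations, in which (6) holds with $N=2^J\ge T$. This proves the bound on $V_{T,q}$. The same summation applied to the first part of (5) bounds the objective term. $\blacksquare$

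### 4.2 | A family of hard instances

Let $M\ge8$ be an integer, $h=1/M$, and $\Delta=c_0h^\nu$. Partition $\Theta$ into $K=M^{p_1}$ equal cubes, called *cells* and indexed by $a$. Partition $\mathcal W$ into $n$ equal cubes, called *boxes* and indexed by $b$, where $n=M^{p_2}$ or $n=1$.

Let $\chi_a$ and $\psi_b$ be copies of the bump $\exp(1-1/(1-\|x\|_2^2))\mathbf 1\{\|x\|_2<1\}$, scaled to the balls inscribed in the cells and boxes. Given $\eta\in(0,1]$ and coefficients $u_{iab}\in[-1,-\eta]\cup\{\eta\}$, set $f=0$ and

$$g_i(\theta,w)=\Delta\Big[\eta-2\eta\sum_a\chi_a(\theta)+\sum_{a,b}(u_{iab}+\eta)\chi_a(\theta)\psi_b(w)\Big].\tag{7}$$

On a cube of side $h'$, either zero or a Taylor polynomial approximates $g_i$ to within

$$C\Delta\min\{1,(h'/h)^{\lfloor\nu\rfloor+1}\}\le Cc_0(h')^\nu.$$

We can therefore fix $c_0\le1$ so that every $g_i$ belongs to $\mathcal H$.

Say that constraint $i$ *fails* in cell $a$ if $u_{iab}=\eta$ for some $b$. For $\theta$ in cell $a$,

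$$G_i(\theta)=\begin{cases}\eta\Delta,&\text{if }i\text{ fails in }a,\\ \eta\Delta\,(1-2\chi_a(\theta)),&\text{otherwise.}\end{cases}\tag{8}$$

If some cell has no failing constraint, Assumption 2 holds for every $\rho$, because $f=0$. The constraint qualification of Ref. [1] then holds as well, since at a feasible design all active constraints have the same nonzero gradient.

Each construction below specifies a *bad* law and a *good* law for the coefficients of one cell. Under $\mathbb P_0$, the cells are independent and bad. Under $\mathbb P_a$, cell $a$ is good instead.

Let $T_a$ count the iterations spent in cell $a$, and put $\tau=\lfloor4T/K\rfloor$. Stop the algorithm at the horizon, or as soon as it requests a $(\tau+1)$th iteration in cell $a$. We call the two laws *confusable* if, for every algorithm and every $a$, the stopped histories under $\mathbb P_0$ and $\mathbb P_a$ are within $1/4$ in total variation. To check this, we may condition on the coefficients of all other cells.

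**Lemma 3.** *(Missing the Good Cell) If the laws are confusable, then every algorithm has a cell $a$ with $\mathbb P_a(T_a\le T/2)\ge1/2$.*

**Proof.** Fewer than $K/4$ cells can have $T_a>\tau$, so $\mathbb P_0(T_a>\tau)\le1/4$ for some $a$. The stopped history determines this event. Hence $\mathbb P_a(T_a>\tau)\le1/2$. Finally, $K\ge8$ gives $\tau\le T/2$. $\blacksquare$

For a fixed cell $a$, attach to each pair $(i,b)$ a *stream*

$$\Delta u_{iab}+\xi_1,\quad\Delta u_{iab}+\xi_2,\quad\dots$$

with independent standard normal noise. An evaluation of $g_i$ in cell $a$ and box $b$ can be simulated from the next unread entry: multiply it by $\chi_a(\theta)\psi_b(w)\in[0,1]$, and add a known constant and independent Gaussian noise. It thus suffices to consider algorithms that read streams.

The next lemma prevents an algorithm from pooling weak evidence across constraints. It is a version of the moment-matching construction in Refs. [14,15], proved here with the constants we need.

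**Lemma 4.** *(Masking) For every integer $D\ge1$, there are $\eta\in[1/(12D^2),1]$, a law $\pi_0$ on $[-1,-\eta]$, and a law $\pi_1$ on $[-1,-\eta]\cup\{\eta\}$ with the following properties:*

1. *$\pi_1(\{\eta\})\ge3/4$.*
2. *The first $D$ moments of $\pi_0$ and $\pi_1$ agree.*
3. *The laws of the first $t_0=\lfloor\Delta^{-2}\rfloor$ entries of a stream under $u\sim\pi_0$ and $u\sim\pi_1$ are within $\delta=(D!)^{-1/2}$ in total variation.*

**Proof.** Let $x_j=\cos(j\pi/D)$ for $0\le j\le D$, and let $y=\cosh(1/D)$. Lagrange interpolation gives weights $\lambda_j$ of sign $(-1)^j$ such that $\Pi(y)=\sum_j\lambda_j\Pi(x_j)$ for all polynomials $\Pi$ of degree at most $D$. Taking $\Pi=1$ and the Chebyshev polynomial of degree $D$ gives $\sum_j\lambda_j=1$ and $\sum_j|\lambda_j|=\cosh1$.

Form one measure with mass $\lambda_j^+$ at each $x_j$. Form another with mass $\lambda_j^-$ at each $x_j$ and mass 1 at $y$. Their first $D$ moments agree, and both have total mass $(1+\cosh1)/2<4/3$. Normalize them and apply the map $x\mapsto(x-(1+y)/2)/3$. This proves properties 1 and 2, with $\eta=(y-1)/6\ge1/(12D^2)$.

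For property 3, a sufficient statistic is $\mu+\xi$, where $\mu=\sqrt{t_0}\,\Delta u\in[-1,1]$ and $\xi\sim\mathcal N(0,1)$. Its density relative to $\mathcal N(0,1)$ has the Hermite expansion $\sum_j\mathbb E[\mu^j]\,\mathrm{He}_j/j!$. By orthogonality, the squared $L^2$ distance between the two densities is at most $4\sum_{j>D}1/j!\le4/D!$. Total variation is at most half the $L^2$ distance. $\blacksquare$

Call a stream *active* if its coefficient is drawn from $\pi_1$, and *inactive* if it is drawn from $\pi_0$. Coefficients are independent given these statuses. A stream is *opened* when entry $t_0+1$ is read, which takes more than $\Delta^{-2}$ evaluations.

In the *masked model*, the first $t_0$ entries of each active stream are given the inactive law, and the conditional law of the later entries is left unchanged. This alters the experiment by at most $\delta$ in total variation per active stream. In the masked model, the status of a stream has no effect until it is opened.

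We always take $D=\lceil\Lambda\rceil$, so $\eta\ge c\Lambda^{-2}$. Every construction that uses Lemma 4 has $m\ge\Lambda$ and $M\le10^3\Lambda^2mT$. For large $C_1$, these conditions imply

$$mn\delta\le1/12,\qquad Ke^{-m/72}\le1/4.\tag{9}$$

Suppose the constraints fail in a cell independently, each with probability at least $3/4$. By Hoeffding's inequality, at least $2m/3$ of them fail, except with probability $e^{-m/72}$. If each probability is at most $1/4$, then at most $m/3$ fail, with the same exception. By (9), such statements hold in all $K$ cells together with probability at least $3/4$.

### 4.3 | The minimax rate

**Theorem 2.** *(Minimax Exact-Penalty Regret) For all $m,T\ge1$, $\rho\ge1$, and $q\in[1,\infty]$,*

$$c\Lambda^{-2}\rho\,\Phi_q(m,T)\le\inf_{\rm algorithms}\ \sup_{\mathcal F}\ \mathbb E R_T\le C\Lambda^6\rho\,\Phi_q(m,T),$$

*where the supremum is over instances satisfying Assumptions 1 and 2.*

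**Proof.** The upper bound follows from Theorem 1, whose exceptional event contributes at most $2+\rho m^{1/q}$ in expectation. For the lower bound, we treat the two terms of (3) in turn.

*Step 1: the second term.* Fix $k\in\{1,\dots,m\}$. For later use, allow $s$ evaluations of each function per iteration; the present theorem has $s=1$. Take

$$\eta=1,\qquad M=8\lceil(skT)^{1/(2\nu+p)}\rceil,\qquad n=M^{p_2}.$$

In a good cell, all coefficients are $-1$. In a bad cell, each constraint $i\le k$ has coefficient $+1$ in one box, chosen uniformly and independently, and all other coefficients are $-1$.

Fix these boxes in cell $a$. Each evaluation of a constraint in its chosen box contributes at most $2\Delta^2$ to the Kullback–Leibler divergence from the good to the bad stopped history. Other evaluations contribute nothing. The evaluation counts under $\mathbb P_a$ do not depend on the chosen boxes. Averaging over the boxes and using convexity gives

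$$\mathrm{KL}(\mathbb P_a\|\mathbb P_0)\le2ks\tau\Delta^2/n\le8ksT\,h^{2\nu+p}\le1/8$$

for the stopped histories. Pinsker's inequality shows that the laws are confusable.

By (8), every iteration in a bad cell costs at least $\rho k^{1/q}\Delta$. Lemma 3 gives a cell $a$ with

$$\mathbb E_aR_T\ge\tfrac14\rho k^{1/q}\Delta T\ge c\rho\,k^{1/q}\,T(skT)^{-1/r}.\tag{10}$$

Taking $s=1$ and the better of $k=1$ and $k=m$ yields the second term of (3).

*Step 2: the first term.* If $m<\Lambda$, the first term is at most $\Lambda T^{1-1/r}$, and (10) suffices. Otherwise use Lemma 4 with

$$n=1,\qquad M=8\lceil T^{1/(2\nu+p_1)}\rceil.$$

Make all $m$ streams active in a bad cell and inactive in a good cell.

Since $\tau\Delta^2\le4Th^{2\nu+p_1}\le1/2$, no stream of cell $a$ is opened before the stopping time. The total variation is therefore at most $m\delta$, and the laws are confusable.

Take $a$ from Lemma 3. With $\mathbb P_a$-probability at least $1/4$, we have $T_a\le T/2$ and at least $2m/3$ failing constraints in every other cell. Hence

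$$\mathbb E_aR_T\ge\tfrac18\rho\,(2m/3)^{1/q}\eta\Delta T\ge c\Lambda^{-2}\rho\,m^{1/q}T^{1-1/r_1}.$$

In both steps, every instance in the support of $\mathbb P_a$ satisfies Assumptions 1 and 2. The averages therefore bound the supremum from below. $\blacksquare$

**Remark 1.** For $q=1$, the minimax regret is smaller than (1) by the factor $\min\{m^{1/r},T^{1/r_1-1/r}\}$, up to logarithms. For example, $p_1=p_2=2$ and $\nu=5/2$ give $mT^{9/14}+(mT)^{13/18}$ in place of $mT^{13/18}$.

**Remark 2.** For $\ell_q$ penalties over $\mathcal H$, Theorem 2 answers the rate question in Remark 3 of Ref. [1]. The term that dominates as $T\to\infty$ is free of polynomial dependence on $m$ exactly when $q\ge2+p/\nu$. The choice of norm need not enter the sampling rule.

### 4.4 | When the full factor of $m$ is necessary

In the *$s$-coupled protocol*, each iteration selects one design and $s$ uncertainty values. All $m+1$ functions are observed at every selected value, with independent standard normal noise. The case $s=1$ forces the functions to share one value. The case $s=m+1$ gives each of CARBO's queries access to all outputs.

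**Theorem 3.** *(Coupled Evaluations and Infeasible Problems) Let $q=1$ and let all functions lie in $\mathcal H$.*

*(a) In the $s$-coupled protocol with $1\le s\le m+1$, the minimax expected regret under Assumption 2 is at least $c\Lambda^{-2}\rho\,mT(sT)^{-1/r}$.*

*(b) In the protocol of Assumption 1, without Assumption 2, the minimax expected regret is at least $c\Lambda^{-2-2\nu}\rho\,mT^{1-1/r}$.*

**Proof.** If $m<\Lambda$, both statements follow from (10) with $k=1$. Assume $m\ge\Lambda$, and use Lemma 4 with $n=M^{p_2}$.

(a) Take $M=8\lceil(sT)^{1/(2\nu+p)}\rceil$. In a good cell, every stream is inactive. In a bad cell, choose one uniform box $b^\star$ and activate exactly its $m$ streams.

The streams of a box are read together, so at most $s\tau\Delta^2$ boxes of cell $a$ are opened before stopping. The masked bad model and the good model can be coupled to agree until $b^\star$ is opened. In the good model, $b^\star$ is independent of the history. The total variation is thus at most

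$$m\delta+s\tau\Delta^2/n\le m\delta+4sTh^{2\nu+p}\le\tfrac1{12}+\tfrac1{16}<\tfrac14.$$

As in Step 2 above, some $a$ has $\mathbb E_aR_T\ge c\rho m\eta\Delta T$, which proves (a).

(b) We match moments a second time, now to hide whether a constraint has any active stream. This parallels lower bounds for support-size estimation [16].

Take $M=8\lceil2/\eta\rceil\lceil T^{1/(2\nu+p)}\rceil$. For each constraint independently, draw $Z_i\sim\pi_0$ in a bad cell and $Z_i\sim\pi_1$ in a good cell. Given $Z_i$, activate each stream of constraint $i$ independently with probability

$$\omega_i=\frac{1-Z_i/\eta}{n}\in[0,\bar\omega],\qquad\bar\omega=\frac2{\eta n}\le1.$$

In a bad cell, $\omega_i\ge2/n$, so each constraint fails with probability at least $1-e^{-3/2}>3/4$. In a good cell, $\omega_i=0$ with probability at least $3/4$, so each fails with probability at most $1/4$.

Before stopping, each constraint has at most $U=\lfloor\tau\Delta^2\rfloor$ streams opened in cell $a$, and

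$$2U\bar\omega\le(16/\eta)\,Th^{2\nu+p}\le1.$$

In the masked model, statuses can be drawn in the order in which streams are opened. The stopped history is then the same randomized function of $m$ independent strings in $\{0,1\}^U$ under both laws. A string $x$ with $|x|$ ones has probability $\mathbb E[\omega^{|x|}(1-\omega)^{U-|x|}]$.

Expand these polynomials in $\omega$. Summed over $x$, the absolute values of the coefficients of $\omega^j$ equal the coefficient of $\omega^j$ in $(1+2\omega)^U$, which is at most $(2U)^j/j!$. The first $D$ moments of $\omega$ agree under the two laws. The total variation for one string is therefore at most

$$\sum_{j>D}\frac{(2U\bar\omega)^j}{j!}\le\frac1{D!}.$$

Adding the cost of masking both models gives $m/D!+2mn\delta\le1/4$ by (9). The laws are confusable.

Take $a$ from Lemma 3. With $\mathbb P_a$-probability at least $1/4$, we have $T_a\le T/2$, at most $m/3$ constraints fail in cell $a$, and at least $2m/3$ fail in every other cell. By (8), each design outside cell $a$ then has a penalty value at least $\rho m\eta\Delta/3$ above that of the center of $a$. Thus $\mathbb E_aR_T\ge\rho m\eta\Delta T/24$. Since $\Delta\ge c\eta^\nu T^{-1/r}$, (b) follows. $\blacksquare$

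**Remark 3.** Part (a) with $s=1$ and part (b) both recover (1), up to logarithms. The chain of inequalities in Lemma 3 of Ref. [1] bounds $P(\theta_t)-\min P$ whether or not the problem is feasible. By (b), no guarantee over $\mathcal H$ with this property can improve polynomially on (1).

**Remark 4.** With $s=m+1$, part (a) gives $c\Lambda^{-2}\rho(mT)^{1-1/r}$. When $m\le T^{p_2/(2\nu+p_1)}$, Algorithm 1 attains this up to logarithms without coupling. In that range, observing $m+1$ times as much data improves the minimax regret by at most a polylogarithmic factor.

## 5 | INDEPENDENT GAUSSIAN PROCESS PRIORS

The priors used in Section 4 are not Gaussian. We now turn to the model of Theorem 2 in Ref. [1], where a different argument applies. Constants in Sections 5 and 6 are absolute.

Let $\mathcal X=\{(\theta,w):\theta\in\Theta,\ w\in\mathcal W(\theta)\}$ be finite, with the maxima in (2) taken over the nonempty sets $\mathcal W(\theta)$. The functions are independent GPs with known means and kernels, and with prior variances at most 1. Evaluations follow items 2 and 3 of Assumption 1.

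Let $\gamma_{v,T}$ be the maximum of $\frac12\log\det(I+\mathbf K_v)$ over the kernel matrices of $T$ points, with repetitions allowed. The posterior variances at any sequence of query points satisfy [2, Lemmas 5.3 and 5.4]

$$\sum_{t\le T}\sigma_{v,t-1}^2(x_{v,t})\le\frac{2}{\log2}\,\gamma_{v,T}.\tag{11}$$

Fix $\alpha\in(0,1)$, and put $L_t=\log(10|\Theta|t^2/\alpha)$ and $\beta_t=2\log(10|\mathcal X|t^2/\alpha)$. Let $\mathcal S_t$ contain the designs whose posterior probability of feasibility before iteration $t$ is at least $e^{-L_t}$. This probability is a familiar sampling criterion; see Ref. [19] and Section 5.8 of Ref. [1].

The *screening rule* chooses $\theta_t\in\mathcal S_t$ to minimize

$$\max_{w\in\mathcal W(\theta)}\left(\mu_{f,t-1}(\theta,w)-\beta_t^{1/2}\sigma_{f,t-1}(\theta,w)\right),$$

and chooses arbitrarily if $\mathcal S_t$ is empty. It evaluates each function at the $w$ that maximizes its posterior variance at $\theta_t$, breaking ties in a fixed order.

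**Theorem 4.** *(Bayesian Upper Bound) With probability at least $1-\alpha$, either (2) is infeasible or the screening rule satisfies, for all $T$,*

$$\sum_{t\le T}(F(\theta_t)-F^\star)^+\le C\sqrt{T\beta_T\gamma_{f,T}},\qquad V_{T,1}\le C\sqrt{TL_T\textstyle\sum_i\gamma_{g_i,T}}.$$

*If the constraints share one kernel, with information gain $\gamma_T$, the second alternative also includes*

$$V_{T,q}\le C\min\{m,L_T\}^{(1/q-1/2)^+}\sqrt{TL_T\gamma_T}\qquad\text{for all }q\in[1,\infty].\tag{12}$$

**Proof.** Conditioning on the history shows that $\mathbb P(\theta\text{ is feasible and }\theta\notin\mathcal S_t)\le e^{-L_t}$. Hence, except with probability $\alpha/6$, all feasible designs lie in every $\mathcal S_t$. Except with probability $\alpha/6$, we also have $|f-\mu_{f,t-1}|\le\beta_t^{1/2}\sigma_{f,t-1}$ everywhere and for all $t$.

Write $\bar\sigma_{v,t}=\max_w\sigma_{v,t-1}(\theta_t,w)$. On these two events, a feasible problem satisfies $F(\theta_t)-F^\star\le2\beta_t^{1/2}\bar\sigma_{f,t}$.

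Now condition on a history with $\mathcal S_t\ne\emptyset$. The posterior constraint processes remain independent and Gaussian. Define

$$H=\Big(\sum_i\big(G_i^+(\theta_t)/\bar\sigma_{g_i,t}\big)^2\Big)^{1/2}.$$

Constraints with $\bar\sigma_{g_i,t}=0$ are almost surely satisfied, because $\theta_t\in\mathcal S_t$, and are omitted.

The variable $H$ is a 1-Lipschitz function of a standard Gaussian vector. It therefore deviates from its mean by $x$ or more in a given direction with probability at most $e^{-x^2/2}$ [20, Theorem 5.6]. Since $\mathbb P(H=0)\ge e^{-L_t}$, we get $\mathbb EH\le\sqrt{2L_t}$. Hence $H\le\sqrt{8L_t}$, except with probability $e^{-L_t}$.

Let $Y$ count the violated constraints, and let $y_i=\mathbb P(G_i(\theta_t)>0)$. From $\prod_i(1-y_i)\ge e^{-L_t}$ we obtain $\sum_iy_i\le L_t$. Thus $\mathbb Ee^Y\le e^{(e-1)L_t}$, and $Y\le3L_t$ except with probability $e^{-L_t}$. Summed over $t$, the last two exceptions have probability at most $\alpha/3$.

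The Cauchy–Schwarz inequality gives $\|\mathbf G^+(\theta_t)\|_1\le(8L_t\sum_i\bar\sigma_{g_i,t}^2)^{1/2}$. With a common kernel, induction shows that all constraints are evaluated at the same points, so they share one value $\bar\sigma_t$. Hölder's inequality on the $Y$ nonzero coordinates then gives

$$\|\mathbf G^+(\theta_t)\|_q\le\min\{m,3L_t\}^{(1/q-1/2)^+}\sqrt{8L_t}\,\bar\sigma_t.$$

Summing over $t$, using Cauchy–Schwarz and (11), proves all three bounds. $\blacksquare$

## 6 | ANALYTICAL CASE STUDIES

Both examples use the model of Section 5 with a single uncertainty value. Their priors depend on the horizon $T$.

### 6.1 | A prior that attains the Bayesian bound

Fix $m,T,q$, and any $\Delta\in(0,1]$. Put $L=\lceil8\log(10T)\rceil$ and $|\Theta|=\lceil e^{4L}\rceil$. Let $k=\min\{m,L\}$ if $q\le2$, let $k=1$ otherwise, and set $z=\sqrt{L/k}\ge1$.

Take $f=0$ and the common constraint kernel $\Delta^2\mathbf 1\{\theta=\theta'\}$. The first $k$ constraints have mean $z\Delta$. The others have means so negative that, with probability at least 0.99, they all hold everywhere.

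**Proposition 1.** *(Tightness) For every algorithm, with probability at least 0.8, this problem is feasible and*

$$V_{T,q}\ge\min\{m,L\}^{(1/q-1/2)^+}\sqrt{TL\gamma_T/2}.$$

**Proof.** A standard normal variable exceeds $z$ with probability at least $e^{-(z+1)^2/2}/\sqrt{2\pi}\ge e^{-3z^2}$. Each design therefore satisfies the first $k$ constraints with probability at least $e^{-3L}$, independently of the others. The problem is feasible with probability at least $0.99-\exp(-e^L)>0.9$.

When a design is first selected, its constraint values still have their prior law. The probability that $\sum_{i\le k}g_i<kz\Delta/2$ there is at most $e^{-L/8}\le1/(10T)$. With probability at least 0.9, every selected design thus has

$$\|\mathbf G^+\|_q\ge k^{1/q-1}\cdot kz\Delta/2=k^{1/q-1/2}\sqrt L\,\Delta/2.$$

Finally, bounding the log determinant by the trace gives $\gamma_T\le T\Delta^2/2$. $\blacksquare$

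For fixed $\alpha$, $L_T$ and $L$ have the same order. Hence (12) is tight up to a constant on these priors, whose number of designs is polynomial in $T$.

### 6.2 | A prior on which CARBO pays for every constraint

Let $\Theta=\{0,1\}$. The values $f(0)=0$, $f(1)=-1/(20\sqrt T)$, and $g_i(0)=-1$ are deterministic. The values $g_i(1)$ are independent $\mathcal N(0,1/T)$. The constraints share a kernel with $\gamma_T=\frac12\log2$.

**Proposition 2.** *(Linear Dependence for CARBO) Run CARBO with $\rho\ge1$ and its exploration parameters $\beta_t'=2\log((m+1)|\mathcal X|t^2\pi^2/(6\alpha))$. With probability at least $1-\alpha-e^{-m/200}$, the $\ell_1$ penalty is exact and $R_T\ge\rho m\sqrt T/20$.*

**Proof.** CARBO minimizes the penalty function formed from the lower bounds $\mu-\sqrt{\beta_t'}\,\sigma$. It therefore selects design 1 while all constraint lower bounds there are nonpositive.

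After $t-1<T$ evaluations at design 1, the posterior variance is $\sigma^2=1/(T+t-1)$. The posterior mean is a centered Gaussian variable of variance $1/T-\sigma^2\le\sigma^2$. Each lower bound is thus positive with probability at most $e^{-\beta_t'/2}$. By a union bound, CARBO selects design 1 throughout with probability at least $1-\alpha$.

Each $g_i(1)$ exceeds $T^{-1/2}$ with probability greater than 0.15. By Hoeffding's inequality, at least $m/10$ of them do so, except with probability $e^{-m/200}$. On that event, $P(1)-P(0)\ge\rho m/(20\sqrt T)$, and design 0 is optimal. $\blacksquare$

The factor $m$ in Ref. [1] is therefore real for CARBO itself. On the same prior, (12) bounds the violation of the screening rule by $C\sqrt T\log(20T/\alpha)$ for every $m$.

## 7 | CONCLUSIONS AND FUTURE WORK

Over a Hölder ball on a cube, the minimax exact-penalty regret is $\rho\,\Phi_q(m,T)$ up to logarithmic factors. For the $\ell_1$ penalty and $m\le T^{p_2/(2\nu+p_1)}$, handling $m$ constraints for $T$ iterations costs as much as handling one constraint for $mT$ iterations. This saving requires separate uncertainty values and is lost if infeasible problems are allowed. Under independent GP priors on a finite domain with a common constraint kernel, the dependence on $m$ stops at $m\approx\log(|\Theta|T/\alpha)$.

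Three questions remain open. We have not determined the logarithmic factors in Theorem 2. Its lower bound is proved for $\mathcal H$, and the rate over the smaller Matérn RKHS ball may be lower. Finally, a computationally efficient version of Algorithm 1 would be needed for practical use.

## REFERENCES

1. Kudva A, Sorourifar F, Paulson JA. Constrained robust Bayesian optimization of expensive noisy black-box functions with guaranteed regret bounds. *AIChE J.* 2022;68(12):e17857.
2. Srinivas N, Krause A, Kakade SM, Seeger M. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*; 2010.
3. Bogunovic I, Scarlett J, Jegelka S, Cevher V. Adversarially robust optimization with Gaussian processes. *NeurIPS*; 2018.
4. Paulson JA, Makrygiorgos G, Mesbah A. Adversarially robust Bayesian optimization for efficient auto-tuning of generic control structures under uncertainty. *AIChE J.* 2022;68(6):e17591.
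5. Lu C, Paulson JA. No-regret Bayesian optimization with unknown equality and inequality constraints using exact penalty functions. *IFAC DYCOPS*; 2022.
6. Xu W, Jiang Y, Svetozarevic B, Jones CN. Constrained efficient global optimization of expensive black-box functions. *ICML*; 2023.
7. Janz D, Akhavan A, Tsybakov AB. Maximum effective dimension and information gain. arXiv:2608.24450; 2026.
8. Scarlett J, Bogunovic I, Cevher V. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*; 2017.
9. Liu Y, Wang Y, Singh A. Smooth bandit optimization: generalization to Hölder space. *AISTATS*; 2021.
10. Ma C, Scarlett J. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082; 2026.
11. Cai X, Scarlett J. On lower bounds for standard and robust Gaussian process bandit optimization. *ICML*; 2021.
12. Ma C, Chen K, Scarlett J. Batched kernelized bandits: refinements and extensions. arXiv:2603.12627; 2026.
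13. Gangrade A, Gopalan A, Saligrama V, Scott C. Testing the feasibility of linear programs with bandit feedback. arXiv:2406.15648; 2024.
14. Juditsky A, Nemirovski A. On nonparametric tests of positivity/monotonicity/convexity. *Ann Stat.* 2002;30(2):498-527.
15. Blanchard G, Carpentier A, Gutzeit M. Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. arXiv:1702.03760; 2017.
16. Wu Y, Yang P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann Stat.* 2019;47(2):857-883.
17. Katz-Samuels J, Jamieson K. The true sample complexity of identifying good arms. *AISTATS*; 2020.
18. Russo D, Van Roy B. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*; 2013.
19. Gelbart MA, Snoek J, Adams RP. Bayesian optimization with unknown constraints. *UAI*; 2014.
20. Boucheron S, Lugosi G, Massart P. *Concentration Inequalities: A Nonasymptotic Theory of Independence.* Oxford University Press; 2013.
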